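# Local Search on a Simple Cycle with Two-Way Cross-Edges Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordination games on directed graphs, in which every node picks a colour and earns one unit for each incoming edge from a node of the same colour. Improvement paths of polynomial length are known to exist when the graph is a directed simple cycle, and also when it is undirected. We show that neither result extends to a directed simple cycle with two-way cross-edges. We construct such games on $n$ nodes, with an initial joint strategy from which a Nash equilibrium can be reached by unilateral deviations, but only in $2^{\Omega(n^{1/3})}$ steps. Deciding whether a Nash equilibrium can be reached from a given joint strategy is PSPACE-complete. Both results hold without weights or bonuses, on circulant graphs, and when all players choose from the same three colours. They are sharp in two respects. With two colours, a path of linear length is known to exist. If any one edge of the cycle is deleted, every improvement path has polynomial length.

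## 1 Introduction

The simplest way to look for a pure Nash equilibrium is to let dissatisfied players change their strategies one at a time. The resulting sequence of joint strategies is an *improvement path*. A game has the *finite improvement property* (FIP) if all such paths are finite [11]. It is *weakly acyclic* if a finite one starts at every joint strategy [14]. Local search is efficient only when, in addition, some finite path is short.

Simon and Wojtczak [13] studied this question for coordination games on directed graphs. They started from the directed simple cycle, where paths of linear length exist [3], and asked which edges can be added to it. One of their answers is the class of *partition-cycles*. Here the cycle is split into two arcs and all cross-edges lead from one arc to the other. They also showed that arbitrary one-way cross-edges can destroy all Nash equilibria.

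In this paper we add cross-edges that go both ways. These look like the safest edges to add, since on their own they define a potential game in which every improvement path is short [2]. Indeed, the game retains the FIP, with a polynomial bound, until the last edge of the directed cycle is put in place. We show that with this last edge, local search can simulate any polynomial-space computation.

**Related work.** Coordination games on undirected graphs are analysed in [2]. For directed graphs, the existence of a Nash equilibrium is NP-complete [3]. The journal paper [4] refines several bounds of [3, 13] and shows that with two colours a path of length at most $2n$ always exists. These papers give upper bounds and examples of non-convergence, but no superpolynomial lower bound on the length of a finite path.

The example closest to ours is Figure 4 of [13]. It is a game with three common colours, on a weighted graph that is undirected except for a triangle. From one joint strategy all of its improvement paths are infinite, even if coalitions may deviate. Removing its weights requires auxiliary nodes.

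Exponentially long improvement paths are well known in congestion games [8, 1], where they rely on an exponentially large potential. PSPACE-hardness of best-response dynamics was shown for graphical games in [7] and for several other succinct games in [10]. Symmetric automata networks can also behave in complex ways when an update schedule is imposed on them [12]. Our lower bound uses only unit weights and holds for every schedule.

We reduce from the connectivity problem for Boolean formulas of Gopalan *et al.* [9]. Our clause splitting and our formula with a long solution path follow ideas from that paper. We also use the Sidon sets of Erdős and Turán [6] and the standard liveness argument for marked graphs [5].

| Graph class | Improvement paths |
|---|---|
| undirected graphs | all have length $\mathcal O(\lvert E\rvert)$ [2] |
| simple cycles | one has length $\mathcal O(n)$ [3] |
| partition-cycles | one has length $\mathcal O(n^2)$ [13] |
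| any graph, two colours | one has length at most $2n$ [4] |
| one-way edges form a forest | all have length at most $n\lvert E\rvert$ [Thm. 1] |
| simple cycles with two-way cross-edges, three colours | the shortest finite one may have length $2^{\Omega(n^{1/3})}$ [Thm. 12] |
| the same class | existence of a finite one is PSPACE-complete [Thm. 13] |

*Table 1: Improvement paths from a given joint strategy. All edges are unweighted and there are no bonuses.*

**Our contributions.** We prove the last three rows of Table 1. The hard games are highly symmetric. Every rotation of the cycle is an automorphism, and all players have the same three strategies. In particular, every unicoloured joint strategy is a strong equilibrium, so only local search is hard.

The main difficulty is that the cycle has nothing to spare. A deviation can recolour at most one outgoing cycle edge, so the number of unicoloured adjacent pairs never decreases. In a long path, almost every step must therefore just push a boundary between two colours one node forward. No part of the graph can hold a fixed memory for such a computation, because the boundaries sweep round the whole cycle. We store the data in the *distances* between the boundaries. Cross-edges of carefully chosen lengths then impose inequalities and betweenness conditions on these distances, and such conditions can express any 3-CNF formula.

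Our lower bounds concern unilateral deviations from a given joint strategy. We do not claim that the games of Theorem 12 are weakly acyclic from all other joint strategies.

**Potential applications.** Simple cycles are motivated in [13] by token ring networks. Our results show that the convergence guarantee for a ring can be lost when symmetric links are added between its stations. It is also observed in [13] that a fair random order of deviations converges almost surely when finite improvement paths remain available. In our games such an order does converge almost surely from the given joint strategy, but never in fewer than $2^{\Omega(n^{1/3})}$ steps.

**Structure of the paper.** Sections 2 and 3 introduce the model and prove the upper bound. In Section 4 we simulate systems of counters by colour boundaries. In Section 5 we encode formulas by counters. Section 6 derives the lower bounds.

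## 2 Preliminaries

A ***strategic game*** gives each player $u$ a finite set of strategies and a payoff function $p_u$ on the ***joint strategies***. An ***improvement step*** changes the strategy of one player and strictly increases that player's payoff. A ***Nash equilibrium*** is a joint strategy that admits no such step. An ***improvement path*** is a maximal sequence of improvement steps, and its ***length*** is the number of steps. A ***strong equilibrium*** is a joint strategy in which no set of players can change their strategies so that all of them strictly gain.

The ***solution graph*** of a Boolean formula has the satisfying assignments as its vertices. Two of them are adjacent if they differ in one variable. The size $|\varphi|$ of a 3-CNF formula is its number of variables and clauses. For a solution $\sigma$ and a distinguished variable $v^*$, let $\mathit{dist}(\varphi,\sigma)$ be the distance in the solution graph from $\sigma$ to the nearest solution in which $v^*$ is true. It is $\infty$ if no such solution can be reached.

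We use two published results.

* **(F1)** [9] Given a 3-CNF formula and two of its solutions, it is PSPACE-complete to decide whether they are connected in the solution graph.
* **(F2)** [6] For a prime $p$, the numbers $g_i=2pi+(i^2\bmod p)$ with $0\le i<p$ lie in $[0,2p^2)$, and the differences $g_i-g_j$ with $i\ne j$ are pairwise distinct.

We write $x_+=\max(x,0)$. The expression $[A]$ is $1$ if $A$ holds and $0$ otherwise.

## 3 Coordination games with two-way edges

Let $G=(V,E)$ be a directed graph on $n$ nodes without loops or parallel edges, and let each node $u$ have a set of colours $C(u)$. In the ***coordination game*** on $G$ the players are the nodes, the strategies of $u$ are the colours in $C(u)$, and
$$p_u(s)=|\{v : v\to u\in E,\ s_v=s_u\}|.$$
We call $v$ a ***neighbour*** of $u$ if $v\to u\in E$. The model of [13] also allows weights and bonuses, which we never use.

An edge is ***two-way*** if its reverse is also in $E$, and ***one-way*** otherwise. Let $\Phi(s)$ be the number of unordered pairs of nodes that are joined by two-way edges and have the same colour in $s$.

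**Theorem 1.** *If the one-way edges of $G$ form a forest when their directions are ignored, then every improvement path has length at most $n|E|$.*

*Proof.* Consider $\ell$ consecutive improvement steps, of which $k_v$ are made by node $v$. For a one-way edge $e=u\to v$ let $\chi_e=[s_u=s_v]$. The gain of a deviating node is the change in $\Phi$ plus the changes in $\chi_e$ over the one-way edges $e$ that enter it. Every gain is at least $1$, so
$$\ell\le\Delta\Phi+\sum_e h_e,$$
where $\Delta\Phi$ is the total change in $\Phi$, and $h_e$ is the total change in $\chi_e$ over the steps made by the head of $e$.

For $e=u\to v$ we clearly have $h_e\le k_v$. The overall change in $\chi_e$ is at most $1$, and each step of $u$ lowers $\chi_e$ by at most $1$. Hence also $h_e\le 1+k_u$.

Root each tree of the forest, including each isolated node, at a node with the largest $k_v$. Bound $h_e$ by $1+k_v$, where $v$ is the end of $e$ farther from the root. This gives
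$$\sum_v k_v=\ell\le |E|+\sum_{v\text{ not a root}}k_v .$$
So every root makes at most $|E|$ steps, and therefore so does every node. ∎

A ***simple cycle with two-way cross-edges*** is a graph on $\mathbb Z_n$ in which the edges $u\to u+1$ are present and one-way, and all other edges are two-way. These graphs are simple cycles with cross-edges in the sense of [13]. Such a graph is ***circulant*** if there is a set $D=-D\subseteq\mathbb Z_n\setminus\{0,\pm1\}$ such that the cross-edges join each $u$ to the nodes $u+d$ with $d\in D$.

The next observation shows what a long path on these graphs has to look like.

**Lemma 2.** *On a simple cycle with two-way cross-edges, all but at most $(|E|+1)^2$ steps of an improvement path have the following form: a node $u$ leaves the colour of $u+1$ and takes the colour of $u-1$, and $\Phi$ does not change.*

*Proof.* Let $\Psi$ be $\Phi$ plus the number of unicoloured cycle edges. A step of $u$ changes $\Psi$ by the gain of $u$ plus the change in $[s_u=s_{u+1}]$, so $\Psi$ does not decrease. If $\Psi$ is unchanged, then $u$ gains exactly $1$ and leaves the colour of $u+1$. In that case $\Phi$ increases, unless $u$ takes the colour of $u-1$, which leaves $\Phi$ unchanged. So every step not of the stated form increases $(\Psi,\Phi)$ lexicographically, and the steps of the stated form preserve this pair. ∎

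## 4 Walls on a simple cycle

We now show that steps of this form can be controlled very precisely. From here on, every node has the colour set $\mathbb Z_3$.

**Counter systems.** A ***counter system*** has $r$ counters, each of ***kind*** $0$, $+$ or $-$. Each counter $i$ has three ***copies*** $(i,t)$, where $t\in\mathbb Z_3$. A ***state*** $\xi$ assigns an integer $\xi_w$ to every copy $w$. The system also has constraints of three types, each of which is imposed for all three values of $t$. Below, $c$ is an integer with $|c|\le3$.

* A ***bound*** $i\le j+c$, where $i$ or $j$ has kind $0$, requires $\xi_{i,t}\le\xi_{j,t}+c$.
* A ***link*** from $i$ to $j$, where $i$ has kind $+$ and $j$ has kind $0$, requires $\xi_{i,t}\le\xi_{j,t+1}+3$.
* A ***betweenness constraint*** $B(x,m,y)$, where $x,m,y$ have kinds $+,0,-$, requires that $\xi_{m,t}$ lies in the closed interval with ends $\xi_{x,t}$ and $\xi_{y,t}$.

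A state is ***feasible*** if it satisfies all constraints. A ***step*** leads from a feasible state to a feasible state by increasing one coordinate by $1$. A ***run*** is a maximal sequence of steps. The system is ***proper of width*** $W$ if the following conditions hold.

* **(P1)** The counters within a constraint are distinct, and any two counters appear together in at most one constraint.
* **(P2)** The number of counters of kind $0$ minus the number of the other counters is $1$ modulo $3$.
* **(P3)** Any two coordinates of a feasible state differ by at most $W$.

Fix a proper system with $q\ge1$ constraints. Each copy will be represented by a boundary between two colours, so we also call the copies ***walls***. Wall $w=(i,t)$ has colour $a_w$ behind it and colour $b_w$ ahead of it, where
$$(a_w,b_w)=\begin{cases}(t,\ t+1)&\text{if $i$ has kind }0,\\ (t,\ t+2)&\text{if $i$ has kind }+,\\ (t+2,\ t+1)&\text{if $i$ has kind }-.\end{cases}$$
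Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb Z^3$, and put $\delta_w=e_{a_w}-e_{b_w}$. For walls with the same $t$, the inner product $\langle\delta_w,\delta_{w'}\rangle$ is

* $2$ if both have kind $0$,
* $1$ if exactly one has kind $0$,
* $-1$ if their kinds are $+$ and $-$.

For the two walls in a link, the inner product is $1$.

**The penalty.** The ***term*** $(w,w',c)$ is the function
$$\langle\delta_w,\delta_{w'}\rangle\,(\xi_w-\xi_{w'}-c)_+ .$$
Each inequality $\xi_w\le\xi_{w'}+c$ required by a bound or a link contributes the term $(w,w',c)$. Each constraint $B(x,m,y)$ contributes, for each $t$, the terms $(x,m,0)$, $(m,y,0)$ and $(x,y,0)$ on the copies with index $t$. Let $\Pi(\xi)$ be the sum of all terms. We write $\xi[w{:=}z]$ for the state $\xi$ with coordinate $w$ replaced by $z$.

**Lemma 3.** *$\Pi$ is a non-negative integer function that vanishes exactly on the feasible states. If $\xi$ is feasible, then $z\mapsto\Pi(\xi[w{:=}z])$ is non-increasing for $z\le\xi_w$ and non-decreasing for $z\ge\xi_w$.*

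*Proof.* The term of a bound or a link is a positive multiple of its violation. The three terms of a betweenness constraint add up to
$$(\xi_x-\xi_m)_+ +(\xi_m-\xi_y)_+-(\xi_x-\xi_y)_+ .$$
This is the distance from $\xi_m$ to the interval with ends $\xi_x$ and $\xi_y$, which proves the first claim.

As a function of one coordinate, the contribution of each constraint is non-negative and either convex or monotone. At a feasible state it is zero. So it cannot decrease as the coordinate moves away from $\xi_w$, and the same holds for the sum. ∎

The terms fall into ***classes*** of three under the shift $t\mapsto t+1$. Let $T\le3q$ be the number of classes. By (P1), each pair of counters carries at most one class.

**The graph.** Choose a prime $p$ with $r\le p\le2r$, number the counters from $0$, and take the numbers $g_i$ from (F2). Put
$$R=6T+2,\qquad \eta=2W+R+4,\qquad L=4\eta,\qquad M=4p^2L,\qquad n=3M.$$
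By (F2), the differences $g_i-g_j$ with $i\neq j$ are distinct and non-zero modulo $4p^2$.

The ***home positions*** of counter $i$ are $Lg_i$, $Lg_i+M$ and $Lg_i+2M$. Colour $\mathbb Z_n$ so that the colour changes only between a home position and the next node. It rises by $1$ there if the counter has kind $0$, and falls by $1$ otherwise. By (P2), the colour of $u+M$ is the colour of $u$ plus $1$, so this colouring closes up consistently around the cycle. We call it the ***home colouring***.

For each $w=(i,t)$, exactly one home position of $i$ has colour $a_w$ and is followed by colour $b_w$. Call it $P_w$. Then $P_{i,t+1}=P_{i,t}+M$.

Let $\xi$ be a state whose coordinates differ by at most $W$. The joint strategy $s(\xi)$ is obtained from the home colouring by moving each wall $w$ to lie between the nodes $P_w+\xi_w$ and $P_w+\xi_w+1$. The walls keep their cyclic order and stay at least $L-2W>2R+1$ apart.

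For a class $\theta$ containing the term $(w,w',c)$, let
$$d_\theta=P_w-P_{w'}+c .$$
This does not depend on which term of the class is chosen. The set $D$ consists of

* the ***short*** distances $\pm2,\dots,\pm R$, and
* for each class $\theta$, the ***long*** distances $\pm d_\theta$, $\pm(d_\theta+M+\eta)$ and $\pm(d_\theta+2M+\eta)$.

Modulo $M$, each long distance lies within $\eta+3<L/2$ of a non-zero multiple $L(g_i-g_j)$. This multiple determines the class and the sign. So the $6T$ long distances are distinct from each other, from the short ones, and from $0$ and $\pm1$. Thus $D$ defines a circulant simple cycle with two-way cross-edges.

The short distances keep the walls sharp. The distance $d_\theta$ lets the two walls of a term see each other. Its two companions cancel its effect at all other walls, as we show next.

**Lemma 4.** *Suppose that all coordinates of $\xi$ lie in $[-W,W]$ and differ by at most $W$. Let $u=P_w+z$ with $|z|\le W+R$. In $s(\xi)$, the number of long neighbours of $u$ with colour $a_w$ minus the number with colour $b_w$ equals*
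$$\Pi(\xi[w{:=}z-1])-\Pi(\xi[w{:=}z]).$$

*Proof.* If a set of neighbours has colour counts $\mathbf v\in\mathbb Z^3$, then it contributes $\langle\mathbf v,\delta_w\rangle$ to the difference. In particular, three neighbours with three different colours contribute $0$.

Nodes farther than $W$ from all home positions have their home colour. Moreover, for $|c|\le 3$,
$$|z\pm c|<L/2-W\qquad\text{and}\qquad W<\eta\pm z\pm c<L/2-W.\tag{1}$$

Fix a class $\theta$ whose terms have a copy of counter $i$ first, a copy of counter $j$ second, and constant $c$. We treat its positive and negative distances separately.

*Positive distances.* Put $A=P_w+d_\theta-c$, which is a multiple of $L$. The three neighbours are
$$A+(z+c),\qquad A+M+(z+c+\eta),\qquad A+2M+(z+c+\eta).$$
Let $w$ be a copy of counter $k$. Then $A$ is a home position of counter $l$ exactly when $g_i-g_j\equiv g_l-g_k \pmod{4p^2}$, that is, when $k=j$ and $l=i$.

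If $k\ne j$, then none of $A$, $A+M$, $A+2M$ is a home position. By (1), the three neighbours have the home colours of these three nodes. These colours are different, so the contribution is $0$.

If $k=j$, then $\theta$ contains exactly one term of the form $(w',w,c)$, and $A=P_{w'}$. By (1), the last two neighbours have colours $b_{w'}+1$ and $b_{w'}+2$. The first has colour $a_{w'}$ if $z+c\le\xi_{w'}$, and colour $b_{w'}$ otherwise. The colour counts are therefore $(1,1,1)+[z+c\le\xi_{w'}]\,\delta_{w'}$, and the contribution is
$$\langle\delta_{w'},\delta_w\rangle\,[\xi_{w'}-z-c\ge0].$$
This is the value of the term $(w',w,c)$ at $\xi_w=z-1$ minus its value at $\xi_w=z$.

*Negative distances.* Put $A=P_w-d_\theta+c$. The three neighbours are
$$A+(z-c),\qquad A-M+(z-c-\eta),\qquad A-2M+(z-c-\eta).$$
As before, they contribute $0$ unless $k=i$. If $k=i$, then $\theta$ contains exactly one term of the form $(w,w',c)$, and $A=P_{w'}$. The last two neighbours have colours $a_{w'}-1$ and $a_{w'}-2$. The colour counts are $(1,1,1)-[z-c>\xi_{w'}]\,\delta_{w'}$, and the contribution is
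$$-\langle\delta_{w'},\delta_w\rangle\,[z-\xi_{w'}-c\ge1].$$
This is the value of the term $(w,w',c)$ at $\xi_w=z-1$ minus its value at $\xi_w=z$.

Each term involving $w$ has been counted exactly once, and the other terms do not depend on $\xi_w$. ∎

**Theorem 5.** *Given a proper counter system with $r$ counters, $q\geq1$ constraints and width $W$, one can construct, in time polynomial in $r$, $q$ and $W$, a circulant simple cycle with two-way cross-edges on $\mathcal O(r^2(q+W))$ nodes with the following property. For every feasible state $\xi$, the improvement steps from $s(\xi)$ lead exactly to the joint strategies $s(\xi')$ such that the system has a step from $\xi$ to $\xi'$.*

*Proof.* We use the graph above, whose size is as stated. Adding the same integer to all coordinates preserves feasibility and rotates $s(\xi)$. Rotations are automorphisms of the game. So by (P3) we may assume that all coordinates lie in $[-W,W]$.

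Consider a node $u$. If the nodes $u-R,\dots,u+R$ all have one colour, then $u$ has payoff at least $2(R-1)$. Any other colour gives at most $6T$, so $u$ cannot improve.

Otherwise $u=P_w+z$ with $\xi_w-R<z\le\xi_w+R$ for exactly one wall $w$, and the nodes $u-R,\dots,u+R$ have only the colours $a_w$ and $b_w$. The $R-1$ short neighbours on the side facing away from the wall have the colour of $u$. This has two consequences.

* The third colour gives at most $6T<R-1$, so it is not an improvement.
* Switching between $a_w$ and $b_w$ gains nothing from the short neighbours.

It remains to account for the long neighbours and for the predecessor $u-1$. There are three cases.

* Suppose $z\le\xi_w$. Then $u$ and $u-1$ have colour $a_w$. By Lemma 4, switching to $b_w$ gains $\Pi(\xi[w{:=}z])-\Pi(\xi[w{:=}z-1])$ from the long neighbours. By Lemma 3 this is at most $0$, so $u$ cannot improve.
* Suppose $z\ge\xi_w+2$. Then $u$ and $u-1$ have colour $b_w$. Switching to $a_w$ gains $\Pi(\xi[w{:=}z-1])-\Pi(\xi[w{:=}z])\le0$ from the long neighbours, so again $u$ cannot improve.
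* Suppose $z=\xi_w+1$. Then $u$ has colour $b_w$ and $u-1$ has colour $a_w$. The short neighbours are split equally between the two colours. Switching to $a_w$ gains exactly $1-\Pi(\xi')$, where $\xi'=\xi[w{:=}\xi_w+1]$. This is positive if and only if $\xi'$ is feasible, and the switch then produces $s(\xi')$. ∎

Thus the improvement paths from $s(\xi)$ are exactly the images of the runs from $\xi$, and they have the same lengths.

## 5 From formulas to counters

Call a 3-CNF formula ***monotone*** if each clause has only positive or only negative literals. Fix such a formula $\varphi$ with a distinguished variable $v^*$. By repeating literals, we may assume that every clause has exactly three of them. We build a counter system $\mathcal S_\varphi$ from four parts.

*Variables and the frame.* There is a counter of kind $0$ for every variable. There are three further counters $f$, $\mathit{lo}$ and $\mathit{hi}$ of kind $0$, and we call $f$ the ***frame***. We impose $\mathit{hi}\le\mathit{lo}+3$. We also impose $\mathit{lo}\le i$ and $i\le\mathit{hi}$ for every other counter $i$ of the system.

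*Gates.* A ***gate*** with inputs $i,j$ of kind $0$ consists of new counters $x,m,y$ and the constraint $B(x,m,y)$. Its output is $m$.

* A ***max-gate*** also has the bounds $x\le i$ and $y\le j$. These force $m\le\max(i,j)$.
* A ***min-gate*** also has the bounds $i\le x$ and $j\le y$. These force $m\ge\min(i,j)$.

*Clauses.* A positive clause on $v_1,v_2,v_3$ gets two max-gates. The first has inputs $v_1$ and $v_2$. The second has the output of the first and $v_3$ as its inputs. On the output $m$ of the second gate we impose $f\le m-1$. A negative clause gets two min-gates in the same way, with the bound $m\le f-1$.

*The trap.* There are counters $x^\circ,m^\circ,y^\circ$ with the constraints
$$B(x^\circ,m^\circ,y^\circ),\qquad m^\circ\le f,\qquad f\le y^\circ,\qquad x^\circ\le v^*.$$
There is also a link from $x^\circ$ to $f$, which keeps the three copies of the system together.

We add at most two unused variables to ensure (P2). This does not change $\mathit{dist}$. Let $\nu$ be the resulting number of variables.

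**Lemma 6.** *$\mathcal S_\varphi$ is proper of width $15$ and has $\mathcal O(|\varphi|)$ counters and constraints.*

*Proof.* The size bound and (P1) are clear from the construction. In a feasible state, all coordinates with index $t$ lie in $[\xi_{\mathit{hi},t}-3,\ \xi_{\mathit{hi},t}]$. The link gives $\xi_{\mathit{hi},t}\le\xi_{\mathit{hi},t+1}+6$. So any two copies of $\mathit{hi}$ differ by at most $12$, and (P3) follows. ∎

A feasible state $\xi$ defines, for each $t$, a partial assignment $\pi_t(\xi)$. A variable $v$ is true if $\xi_{v,t}>\xi_{f,t}$, false if $\xi_{v,t}<\xi_{f,t}$, and unset otherwise. The gates ensure that $\pi_t(\xi)$ makes a literal of every clause true. Hence *every completion of $\pi_t(\xi)$ is a solution of $\varphi$*.

Call a feasible state ***trapped*** if $\xi_{x^\circ,t}>\xi_{y^\circ,t}$ for some $t$.

**Lemma 7.** *If $\xi$ is trapped at index $t$, then $v^*$ is true in $\pi_t(\xi)$ and every run from $\xi$ is finite.*

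*Proof.* We identify the counters with their values at index $t$. Betweenness gives $m^\circ\ge y^\circ$, so $m^\circ=f=y^\circ<x^\circ\le v^*$. In particular, $v^*$ is true.

None of $m^\circ$, $f$ and $y^\circ$ can now be increased. Increasing them would violate $m^\circ\le f$, $f\le y^\circ$ and betweenness, respectively. Since $x^\circ$ never decreases, this remains so after every further step. By (P3), all other coordinates are then bounded, so the run is finite. ∎

Next we show that the system keeps moving as long as it is not trapped. A ***cell*** is the set of states obtained as follows. For every gate and every $t$, replace $B(x,m,y)$ by one of the chains $x\le m\le y$ and $y\le m\le x$. For the trap, always use the chain $x^\circ\le m^\circ\le y^\circ$. Keep all bounds and links.

The union of the cells is exactly the set of feasible states that are not trapped. A ***shift*** of a state is obtained by adding the same integer to all of its coordinates. Cells are closed under shifts.

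**Lemma 8.** *If $\xi$ and $\xi'$ lie in a common cell, then some shift of $\xi'$ can be reached from $\xi$ by a non-empty sequence of steps.*

*Proof.* The cell is given by inequalities $\xi_w\le\xi_{w'}+c$. Draw an arc of weight $c$ from $w$ to $w'$ for each of them. We first show that no simple directed cycle has weight $0$.

The negative arcs have weight $-1$, and each is incident with a copy of $f$. A cycle that uses a link uses all three copies of it, so its weight is at least $9-6>0$. A cycle with no link that uses $\mathit{hi}\to\mathit{lo}$ has weight at least $3-2>0$.

Delete the links and the arcs $\mathit{hi}\to\mathit{lo}$. Then $\mathit{lo}$, $x^\circ$ and $m^\circ$ can be removed in this order, as each has no incoming arc left. Likewise $\mathit{hi}$ and $y^\circ$ can be removed, as each has no outgoing arc left. All remaining arcs at $f$ have weight $-1$, so a remaining cycle through $f$ has weight $-2$.

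Without $f$, no cycle remains. Inside a gate the arcs form a path. All other arcs go forward in the following order: second max-gates, first max-gates, variables, first min-gates, second min-gates.

Now replace $\xi'$ by a shift that exceeds $\xi$ in every coordinate, and let $U=\{w:\xi_w<\xi'_w\}$. Suppose that $w\in U$ cannot be increased within the cell. Then $\xi_w=\xi_{w'}+c$ for some arc from $w$ to $w'$. It follows that
$$\xi'_{w'}\ge\xi'_w-c>\xi_w-c=\xi_{w'},$$
so $w'\in U$. If no element of $U$ could be increased, these tight arcs would contain a cycle, and its weight would be $0$. So some element of $U$ can be increased. We repeat this until $U$ is empty. ∎

Call a feasible state ***signed*** if, for all $t$,
$$f=m^\circ=y^\circ=0,\qquad \mathit{lo}=x^\circ=-1,\qquad \mathit{hi}=1,$$
and all variable and gate counters have values $\pm1$. Two signed states lie in a common cell unless some copy of a gate has $(x,y)=(1,-1)$ in one state and $(x,y)=(-1,1)$ in the other. This gives the following criterion.

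> $(*)$ If, for each copy of each gate, the pairs $(x,y)$ in two signed states are comparable coordinatewise, then the states lie in a common cell.

For solutions $\sigma_0,\sigma_1,\sigma_2$ of $\varphi$, define the signed state $\xi(\sigma_0,\sigma_1,\sigma_2)$ as follows. At index $t$, a variable has value $1$ if it is true in $\sigma_t$ and $-1$ otherwise. In each gate, $x$ and $y$ equal the two inputs, and $m$ is their maximum or minimum according to the type of the gate. This state is feasible, and its gate values are monotone functions of the assignments.

**Theorem 9.** *Let $\sigma$ be a solution of $\varphi$, and let $\xi^0=\xi(\sigma,\sigma,\sigma)$.*

1. *Every finite run from $\xi^0$ has length at least $\mathit{dist}(\varphi,\sigma)/\nu$. In particular, there is no finite run if $\mathit{dist}(\varphi,\sigma)=\infty$.*
2. *If $\mathit{dist}(\varphi,\sigma)<\infty$, then a finite run starts at every state reachable from $\xi^0$.*

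*Proof.* Let $\xi^0,\xi^1,\dots,\xi^\ell$ be a sequence of steps and fix $t$. Put $\sigma^0=\sigma$. Let $\sigma^k$ be the completion of $\pi_t(\xi^k)$ that agrees with $\sigma^{k-1}$ on the unset variables.

A step changes each difference $\xi_{v,t}-\xi_{f,t}$ by at most $1$, so no variable passes directly between true and false. Hence both $\sigma^{k-1}$ and $\sigma^k$ are completions of $\pi_t(\xi^{k-1})$. These completions form a subcube of solutions. So $\sigma^{k-1}$ and $\sigma^k$ are at distance at most $\nu$ in the solution graph. It follows that $\sigma^\ell$ is within distance $\nu\ell$ of $\sigma$, and that every completion of $\pi_t(\xi^\ell)$ is connected to $\sigma$.

By Lemma 8, a state that is not trapped admits a step. So a finite run ends in a trapped state. For the corresponding index $t$, Lemma 7 shows that $v^*$ is true in $\sigma^\ell$. This proves the first claim.

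For the second claim, let $\xi$ be reachable from $\xi^0$. By Lemma 7 we may assume that $\xi$ is not trapped, so it lies in a cell. We lead $\xi$ to a trapped state in four stages, working up to shifts.

*Rounding.* Define a signed state $\hat\xi$ by giving a variable or gate counter $i$ the value $1$ at index $t$ if $\xi_{i,t}>\xi_{f,t}$, and the value $-1$ otherwise. This rounding is monotone, and it preserves the bounds on the clause outputs. So $\hat\xi$ lies in the same cell as $\xi$, and it can be reached by Lemma 8.

*Evaluating the gates.* The variables of $\hat\xi$ at index $t$ define a completion $\sigma_t$ of $\pi_t(\xi)$. It is a solution connected to $\sigma$. By induction along each clause, every max-gate counter in $\hat\xi$ is at most its value in $\xi(\sigma_0,\sigma_1,\sigma_2)$, and every min-gate counter is at least that value. By $(*)$ and Lemma 8 we can reach $\xi(\sigma_0,\sigma_1,\sigma_2)$.

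*Changing the assignment.* Adjacent solutions are comparable coordinatewise. So $(*)$ and Lemma 8 let us replace $\sigma_0$ by any adjacent solution. As $\mathit{dist}(\varphi,\sigma)<\infty$, we can continue until $v^*$ is true in $\sigma_0$.

*Entering the trap.* At index $0$ we now have $v^*=\mathit{hi}=1$ and $m^\circ=y^\circ=0$. So $x^\circ$ can be increased from $-1$ to $0$ and then to $1$. The resulting state is trapped, and Lemma 7 completes the proof. ∎

## 6 Simple cycles with two-way cross-edges

It remains to choose the formulas. We first remove the restriction to monotone clauses.

**Lemma 10.** *Given a 3-CNF formula $\psi$ with a distinguished variable and a solution $\tau$, one can compute in polynomial time a monotone formula $\varphi$ of size $\mathcal O(|\psi|)$ and a solution $\sigma$ such that $\mathit{dist}(\varphi,\sigma)\ge\mathit{dist}(\psi,\tau)$, and one of these distances is finite if and only if the other is.*

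*Proof.* Delete the clauses that contain a variable together with its negation. Replace each remaining clause that has a non-empty positive part $X$ and a non-empty negative part $Y$ by $(X\vee z)\wedge(\neg z\vee Y)$, where $z$ is a new variable. The solutions of $\varphi$ project onto the solutions of $\psi$. Let $\sigma$ be any solution that extends $\tau$. Projecting a path does not lengthen it, which gives the inequality.

Conversely, consider two adjacent solutions of $\psi$ and any extension of the first. Every clause has a literal that is true in both solutions. For each split clause in turn, set $z$ to false if this literal is positive and to true otherwise. Each such change preserves $\varphi$. Afterwards the variable in which the two solutions differ can be flipped. So every path lifts. ∎

**Lemma 11.** *For each $k\ge1$ there is a 3-CNF formula $\psi_k$ of size $\mathcal O(k)$ with a solution $\tau$ such that $2^{k+1}\le\mathit{dist}(\psi_k,\tau)<\infty$.*

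*Proof.* For $1\le j\le k$, level $j$ has variables $v_{j,1},\dots,v_{j,4}$ and the clauses $\neg v_{j,i+1}\vee v_{j,i}$ for $i=1,2,3$. Thus it stores a number $z_j\in\{0,\dots,4\}$ in unary, and a flip changes this number by $1$. For $j\ge2$, level $j$ also has the clauses
$$v_{j,1}\vee\neg v_{j-1,1},\qquad \neg v_{j,2}\vee v_{j,3}\vee v_{j-1,4},\qquad \neg v_{j,4}\vee\neg v_{j-1,1}.$$
They say that $z_j\in\{0,4\}$ implies $z_{j-1}=0$, and that $z_j=2$ implies $z_{j-1}=4$. Let $\tau$ make all variables false, and let $v^*=v_{k,4}$.

We claim that, in the formula formed by levels $1,\dots,j$, the number $z_j$ can be brought to any value from any solution. This is clear for $j=1$. For $j\ge2$, a move from an even value to an adjacent odd value is always allowed. At an odd value, level $j$ places no restriction on $z_{j-1}$. By induction we can bring $z_{j-1}$ to the value required for the next move of $z_j$. So the distance is finite.

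Whenever $z_j$ passes between $0$ and $4$, the number $z_{j-1}$ passes from $0$ to $4$ and back. One passage of $z_1$ takes at least four flips. Hence one passage of $z_k$ takes at least $4\cdot2^{k-1}$ flips. ∎

**Theorem 12.** *For infinitely many $n$ there is a coordination game on a circulant simple cycle with two-way cross-edges, with $n$ nodes and the same three colours available to every node, and a joint strategy $s$ such that*

1. *a finite improvement path starts at every joint strategy reachable from $s$, including $s$ itself, and*
2. *every finite improvement path from $s$ has length $2^{\Omega(n^{1/3})}$.*

*Proof.* Apply Lemma 10 to $\psi_k$ to obtain $\varphi$ and $\sigma$. By Lemma 6, Theorem 5 applies to $\mathcal S_\varphi$ and gives a game with $n=\mathcal O(k^3)$ nodes. Let $s=s(\xi^0)$ with $\xi^0=\xi(\sigma,\sigma,\sigma)$. Theorem 9 gives the first claim. It also shows that every finite improvement path from $s$ has length at least $2^{k+1}/\nu$, where $\nu=\mathcal O(k)$. ∎

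**Theorem 13.** *Given a coordination game on a simple cycle with two-way cross-edges and a joint strategy $s$, it is PSPACE-complete to decide whether a finite improvement path starts at $s$. This holds even if the graph is circulant and all nodes have the same three colours. Some games of this restricted form are not weakly acyclic.*

*Proof.* A path to a Nash equilibrium can be guessed step by step in polynomial space. So the problem is in PSPACE by Savitch's theorem.

For hardness, take an instance of (F1), consisting of a formula and solutions $\tau_1$ and $\tau_2$. Add a new variable $v^*$, and add the clause $\neg v^*\vee\lambda$ for each literal $\lambda$ that is true in $\tau_2$. Call the result $\psi$, and let $\tau$ extend $\tau_1$ by making $v^*$ false. Then $\mathit{dist}(\psi,\tau)$ is finite exactly when $\tau_1$ and $\tau_2$ are connected.

Lemmas 10 and 6 and Theorem 5 produce a game and a joint strategy $s(\xi^0)$ in polynomial time. By Theorem 9, a finite improvement path starts there exactly when the distance is finite. Any negative instance gives a game that is not weakly acyclic. ∎

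Both theorems fail, or become easy, after a change to a single edge.

**Corollary 14.** *Take any coordination game on a simple cycle with two-way cross-edges. Delete one edge of the cycle, or add the reverse of one. In the resulting game, with edge set $E$, every improvement path has length at most $n|E|$.*

*Proof.* The one-way edges now form a path, so Theorem 1 applies. ∎

The restriction to unilateral deviations cannot be dropped for our games.

**Example 15.** Consider the joint strategy $s$ of Theorem 12. The three copies of each counter are equal in $\xi^0$, so $s_{u+M}=s_u+1$ for every node $u$. Every node has two long neighbours that are $M$ apart, so no node has the maximum possible payoff. If all nodes whose colour is not $0$ switch to $0$ together, then every node attains the maximum payoff. Hence one coalition deviation leads from $s$ to a strong equilibrium, whereas unilateral deviations need exponentially many steps to reach any Nash equilibrium. ∎

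## 7 Conclusions

Directed simple cycles and undirected graphs both admit efficient local search. We showed that their combination does not, even with three common colours, unit weights and a circulant graph. The polynomial bounds of [13] for cycles with cross-edges therefore cannot be extended to two-way cross-edges, even under the promise that an equilibrium remains reachable. That paper asks for a progress measure covering more general classes of graphs. By Theorem 12, any such measure for our class must take superpolynomially many values.

Three questions remain open. We do not know whether the lower bound holds for games in this class that are weakly acyclic from every joint strategy. Our graphs have degree $\Theta(n^{1/3})$, and it would be interesting to know whether bounded degree suffices. Finally, in view of Example 15, the length of coalitional improvement paths on simple cycles with two-way cross-edges calls for a different construction or for an upper bound.
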